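# Talk-Proof Campaigns: Targeted Advertising and Voter-to-Voter Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study a party that commits to private advertisements for voters who can then talk to one another. Ideologies are known, the advertisements are the voters' only information, and the probability of winning is linear in the number of votes. The voters who need persuading have distinct ideologies, and knife-edge indifference is excluded. The main result is that cheap talk does not limit the party. A single campaign secures, up to an arbitrarily small loss, the largest expected vote available against a silent electorate. It does so in every Nash equilibrium of every communication protocol, whatever the network, the number of rounds or the use of mediators. For one round of private messages, quadratically many additional profiles of advertisements suffice. In an example with evenly spread ideologies, honest pooling of information holds the party to 50% of the expected vote, while against strategic voters it can secure about 78%.

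**Keywords:** Political Advertising; Cheap Talk; Bayesian Persuasion; Social Networks.

**JEL classification:** D72, D82, D83.

## 1 Introduction

A party that can tailor its advertising tells each voter just enough to win her vote. The obvious safeguard is that voters talk. A demanding voter who was shown nothing convincing can warn a friend who was easier to please. If all voters pool what they have seen, a targeted campaign is worth no more than a public one.

Voters, however, choose what to say. Giovanniello (2021) makes this point by introducing strategic communication into the advertising model of Galeotti and Mattozzi (2011). She finds that credible truthful messages travel among independent voters who lean the same way. Whether a party advertises at random or targets its opponent's supporters then depends on the network. Her analysis covers one round of messages and two given advertising technologies, and it leaves a broader question open. If a party designs its advertising with the voters' conversations in mind, how much do those conversations constrain it?

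I answer this question for one advertising party that can commit to arbitrary private signals. As in her model, ideologies are known, all information originates in advertising, and the probability of winning is linear in votes. I call a voter a *skeptic* if she can be persuaded but would vote against the party when uninformed. I assume that skeptics have distinct ideologies, and that no voter is exactly indifferent at the prior or in the best or worst state.

There are two results. The first concerns one round of private messages. Under the campaign that is optimal against a silent electorate, a single voter can credibly undo all targeting. But a small change to that campaign restores the intended votes, on every network and in every equilibrium (Theorem 1). With $N$ voters, the change involves at most $2N^2$ rare events.

The second and main result removes every restriction on the form of cheap talk (Theorem 2). Voters may talk for many rounds, post in public, relay and cross-check messages, or use a trusted mediator. There is still one campaign under which every Nash equilibrium is arbitrarily close to the party's best outcome against a silent electorate. The party needs to know neither the network nor the equilibrium.

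The reason is that a voter who has been only just persuaded has nothing at stake. What she says is therefore governed by very unlikely events, and the party chooses those events. It uses them to neutralize the most demanding skeptic. The next skeptic then has nothing at stake, and the argument repeats.

This paper is related to the literature on Bayesian persuasion (Kamenica and Gentzkow, 2011) and its applications to voting (Alonso and Câmara, 2016; Chan et al., 2019). The nested private signals from which I start are those of Arieli and Babichenko (2019). The closest contributions study private signals that leak: Babichenko et al. (2022), Galperti and Perego (2025), Kerman, Tenev and Zabarnyi (2025), and Haghtalab, Qiao and Yang (2025). The last of these observes that a leak from the most demanding receiver destroys the optimal nested scheme. In those papers signals are passed on mechanically, and complete sharing reduces private persuasion to public persuasion. I show that when sharing is a choice, even a complete network costs the party arbitrarily little.

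Work on strategic communication (Crawford and Sobel, 1982) in networks and committees mostly takes private information as given (Gerardi and Yariv, 2007; Galeotti, Ghiglino and Squintani, 2013; Bloch, Demange and Kranton, 2018). With one sender, it is known that a receiver's private information can hinder cheap talk (Ishida and Shimizu, 2016), even when it is infinitesimal (Arieli, Gradwohl and Smorodinsky, 2023). Theorem 2 controls all communication equilibria, in the sense of Myerson (1982) and Forges (1986), among any number of players.

The construction borrows several ideas. Rare types select equilibria in Rubinstein (1989), Kajii and Morris (1997), and Morris, Oyama and Takahashi (2024). Small incentives of different orders drive the mechanism of Abreu and Matsushima (1992). Ortner and Chassang (2018) create asymmetric information in order to obstruct collusion. My treatment of the party's own supporters is a discrete form of the global-games argument that selects a potential maximizer (Frankel, Morris and Pauzner, 2003). The new step is a device that forces each skeptic's influence on the vote count to be almost independent of what the less demanding voters have seen.

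Section 2 sets out the model and Section 3 the benchmarks. Section 4 contains the two results, and Section 5 their consequences for advertising. Section 6 discusses the assumptions and Section 7 concludes. Proofs are collected in the Appendix.

## 2 The Model

*Voters.* There are two parties, $L$ and $R$, and $N$ voters. A state $\theta$, which describes the candidates, is drawn from a finite set according to a full-support prior $p$. Voter $i$ gains $\omega(\theta)+b_i$ if $L$ wins rather than $R$. Her bias $b_i$ is commonly known. I normalize $\min\omega=-1$ and $\max\omega=1$, and write $\mu=\mathbb E[\omega]$ and $\underline p=\min_\theta p(\theta)$.

The probability that $L$ wins is an increasing affine function of its number of votes $Y$, as under a uniform popularity shock with wide support. Up to scale and terms that no one can affect, voter $i$'s payoff is therefore
$$(\omega(\theta)+b_i)\,Y .$$

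Voters with $b_i>1$ are *$L$-partisans*, and those with $b_i<-1$ are *$R$-partisans*. Those with $|b_i|<1$ are *independents*. An independent is a *supporter* if $\mu+b_i>0$ and a *skeptic* if $\mu+b_i<0$. The following assumption is maintained throughout.

**Assumption 1.** *No bias equals $-1$, $-\mu$ or $1$, and no two skeptics have the same bias.*

It holds almost surely when biases are drawn independently from a continuous distribution. I number the skeptics $1,\dots,K$ so that $b_1>\dots>b_K$, and assume $K\ge1$. The set of supporters is $S$. The number of supporters plus the number of $L$-partisans is $Y_0$.

In Giovanniello (2021), the candidates are located at $t_L$ and $1-t_R$, with $t_L,t_R\in\{m/2,m\}$. Her independent voter with bliss point $x$ has the preferences above, with $\omega=2(t_L-t_R)/m\in\{-1,0,1\}$ and $b=2(1-2x)/m$.

*The party.* Party $L$ commits, at no cost, to a *campaign*. This consists of a finite set $T_i$ of advertisements ("ads") for each voter, and a distribution $P$ of $(\theta,t_1,\dots,t_N)$ with marginal $p$. Voters know $P$, and voter $i$ observes only $t_i$. Party $R$ is passive.

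*Communication.* A *protocol* is any finite extensive form in which voters exchange costless messages. It may include chance moves and mediators, who process messages according to fixed rules. The protocol has no access to the state or the ads, and the messages available to a voter do not depend on her ad.

*Timing.* The party chooses the campaign, and the state and the ads are drawn. Voters then play the protocol. Finally they vote, secretly and simultaneously.

An *equilibrium* is a Nash equilibrium, pure or mixed, of the voters' game. Its *outcome* is the joint distribution of the state and the vector of votes. A statement about all equilibria also covers every refinement.

## 3 Benchmark Model

I first describe the campaigns that the party would use if voters did not talk.

**Definition 1.** *A* ladder *is a joint distribution of the state, with marginal $p$, and a height $\kappa\in\{0,\dots,K\}$, such that $\Pr(\kappa=K)>0$ and*
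$$\mathbb E[\omega+b_k\mid \kappa\ge k]=0\qquad\text{for } k=1,\dots,K .$$
*The* ladder campaign *sends skeptic $k$ the ad $\mathsf y$ if $\kappa\ge k$ and the ad $\mathsf n$ otherwise. Supporters always receive $\mathsf y$, and partisans a blank ad. In the* ladder outcome, *the $L$-partisans, the supporters and skeptics $1,\dots,\kappa$ vote for $L$, and all others vote for $R$.*

A skeptic who sees $\mathsf y$ is thus exactly indifferent between the parties.

**Lemma 1.** *There is a ladder whose outcome has an expected number of $L$ votes, $V^*$, that is not exceeded in any equilibrium under any campaign and protocol.*

*Proof.* See Appendix.

I call this the *optimal ladder*. The ladder outcome is an equilibrium outcome when voters cannot talk, so $V^*$ is the party's value against a silent electorate. The ladder campaign itself, however, is vulnerable to talk.

**Lemma 2.** *Under a ladder campaign, suppose that skeptic $K$ can send one binary message to each other voter. There is an equilibrium in which everyone votes as if the only information were a public announcement of whether $\kappa=K$.*

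*Proof.* See Appendix.

One well-connected voter can therefore turn a targeted campaign into a public one.

## 4 Talk-Proof Campaigns

Define voter $i$'s *stake* at a profile of ads $t$ by
$$U_i(t)=\sum_\theta P(\theta,t)\,(\omega(\theta)+b_i).$$
It is her ex ante gain from one more $L$ vote at that profile.

I build campaigns by adding *rare events* to a main part. Fix states $\theta^+$ and $\theta^-$ with $\omega(\theta^\pm)=\pm1$. A rare event has a profile $t$, a mass $\alpha>0$ and a mean $x\in[-1,1]$. It adds probability $\alpha(1\pm x)/2$ to $(\theta^\pm,t)$, and so adds $\alpha(x+b_i)$ to $U_i(t)$. I often specify the mass by giving one voter's stake.

Suppose that the main part has state marginal $(1-\gamma)p$ and the rare events have total mass at most $\gamma\underline p$. The campaign is then completed by assigning the remaining probability of each state to the profile in which every ad is blank. Independents see a blank ad only at that profile, and partisans always see one.

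### 4.1 Pairwise Communication

A protocol is *pairwise* if it consists of one round of simultaneous private messages along the links of a directed network. The network and the finite message sets are arbitrary. This is the form of communication in Giovanniello (2021).

Let $g$ be the smallest positive distance between two numbers taken from $-1$, $1$ and the independents' biases.

**Theorem 1.** *Fix a ladder and $\eta\in(0,1)$. There is a campaign with the following properties.*

*(i) With probability $1-\eta$ it is the ladder campaign. The remainder consists of the blank profile and at most $2N^2$ rare events, each of mass at least $\eta g\underline p/(12N^2)$.*

*(ii) In every equilibrium of every pairwise protocol, the votes at each profile of the ladder campaign are exactly those of the ladder outcome.*

*Proof.* See Appendix.

For each skeptic $k$ and each independent $j$ with $b_j>b_k$, the party creates two new ads for $j$. One makes her a *listener* ($\ell$), and the other leaves her *convinced* ($\mathsf c$). They occur only in the following four events, where $w>0$ is small.

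| Event | Ads of $(k,j)$ | Mean | Stake of $k$ | Stake of $j$ |
|---|---|---|---|---|
| $E_1$ | $(\mathsf y,\ell)$ | $-(b_j+b_k)/2$ | $-w$ | $w$ |
| $E_2$ | $(\mathsf n,\ell)$ | $-1$ | negative | $-w$ |
| $E_3$ | $(\mathsf y,\mathsf c)$ | $1$ | $w$ | positive |
| $E_4$ | $(\mathsf n,\mathsf c)$ | $-(b_j+b_k)/2$ | $-w$ | $w$ |

When $k$ sees $\mathsf y$, the events $E_1$ and $E_3$ cancel in her assessment of the candidates. They do not cancel when she decides what to tell $j$. A convinced voter ignores her message. A listener acts on it, in exactly the event where $k$ prefers $R$. So $k$ would rather be taken for someone who saw $\mathsf n$. She votes for $L$ but will not recommend it, and her warnings consequently carry no information.

### 4.2 Social Networks and General Protocols

This argument treats each receiver separately, which is impossible once messages can be relayed. Richer protocols also give voters new instruments. They can compare reports and punish inconsistent ones. A mediator can identify the convinced voters and let a skeptic influence someone else in their place. The main result is that none of this helps.

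**Theorem 2.** *Under Assumption 1, fix a ladder and $\eta>0$. There is a campaign such that, for every protocol, every equilibrium outcome is within $\eta$ of the ladder outcome in total variation.*

*Proof.* See Appendix.

The proof has three ingredients.

First, call a skeptic's *influence* the change in the expected vote count when her ad changes. For each less demanding independent, the party adds listeners who want this influence to be large, in events where the skeptic wants it to be small. A listener can imitate any ordinary ad, so she obtains at least the maximum influence across those ads. The skeptic is compensated only at their average. As she has almost nothing else at stake, equilibrium requires the maximum and the average to be almost equal. Working down from skeptic $K$, the vote count becomes almost additive in the skeptics' ads. In an additive count there is no room to punish inconsistent reports.

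Second, each skeptic has a rare *decoy* ad $\mathsf d$. Its holder can talk as if she had seen $\mathsf n$ and still vote for $L$, so her influence is at least about one vote. The holder of $\mathsf y$ can imitate the decoy and inherits this bound.

Third, supporters might coordinate on an equilibrium in which each sometimes votes for $R$. The party gives them numerical labels that are independent of the state. A supporter with the top label almost always votes for $L$, and a contagion argument extends this to all other labels.

## 5 The Party's Advertising Strategy

Lemma 1 and Theorem 2 determine the value of advertising under every protocol.

**Theorem 3.** *For every protocol,*
$$\sup_{\text{campaigns}}\ \inf_{\text{equilibria}}\mathbb E[Y]\;=\;\sup_{\text{campaigns}}\ \sup_{\text{equilibria}}\mathbb E[Y]\;=\;V^* .$$
*The same sequence of campaigns approaches this value for all protocols.*

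*Proof.* See Appendix.

Outside events of small probability, these campaigns inform only the independents who lean toward the opponent. This agrees with the direction of targeting in Giovanniello (2021). With unrestricted campaigns, however, the value of targeting no longer depends on the richness or homophily of the network.

To see the magnitudes, take her candidates and let each be a moderate with probability $1/2$. Then $\omega=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let the biases be $\pm1/N,\pm3/N,\dots,\pm(N-1)/N$, with $N$ even and large.

If voters honestly pool their ads, they share a posterior mean $x$, and $L$'s vote share is $(1+x)/2+O(1/N)$. Its expected share therefore tends to $1/2$ under every campaign. The same is true in the equilibrium of Lemma 2.

Under the optimal ladder, a skeptic with bias $-\beta$ votes for $L$ with probability $1/(1+\beta)$ if $\beta\le1/3$, and $1/(4\beta)$ otherwise. Hence
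$$\frac{V^*}{N}\longrightarrow\frac12+\frac12\ln\frac43+\frac18\ln3\approx0.781 .$$
In the state $\omega=-1$, where $L$ runs an extremist against a moderate, its expected share tends to
$$\frac12+\frac12\int_0^{1/3}\Big(\frac4{1+\beta}-3\Big)d\beta=2\ln\frac43\approx0.575 .$$
By Theorem 2, the party can secure both figures approximately, however the voters talk.

## 6 Discussion

*Information.* Messages cannot be verified, and voters have no private information other than the ads. The theorems do not cover voters who can prove what they were shown, or a rival party that advertises privately. The party must also know the biases and be able to commit.

*The election.* Linearity means that a voter values each additional vote equally. Under deterministic majority rule, with $N\ge3$, unanimous voting for $R$ is always a Nash equilibrium. A guarantee over all Nash equilibria is then impossible.

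*Distinct ideologies.* Skeptics may be arbitrarily close to one another, but the proof uses events whose mean separates any two of them. I do not know whether Theorem 2 holds when some skeptics are exactly identical.

*Small probabilities.* In Theorem 1, the masses of the rare events are bounded below by a polynomial in $\eta$, $g$, $\underline p$ and $1/N$. Theorem 2 uses exponentially many events, and the smallest are doubly exponentially small in $K$. It relies on exact best responses, and says nothing about voters who ignore gains below a fixed threshold.

## 7 Conclusion

Honest pooling of information removes a party's gain from targeting. In the model studied here, strategic communication removes essentially none of it, once the party anticipates that communication. The party controls what voters know about one another's information, and with it their reasons to speak. Adding links, public forums or mediators therefore does not reduce what the party can secure. Mandatory publication of the ads, by contrast, confines it to public campaigns.

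## Appendix

**Preliminaries.** Fix an equilibrium. Let $v_i(t)$ be the probability that $i$ votes for $L$ when the profile of ads is $t$, and let $Y(t)=\sum_iv_i(t)$. Strategies define these numbers at all profiles, including those of probability zero. Given $t$, play is independent of $\theta$.

A voter with ad $a$ can behave throughout as if she held $a'$. She can also talk as if she held $a'$ and then vote for $L$. Or she can talk as prescribed and then vote for $R$. None of these deviations is profitable, so
$$\sum_{t_{-i}}U_i(a,t_{-i})\,[Y(a,t_{-i})-Y(a',t_{-i})]\ge0, \tag{1}$$
$$\sum_{t_{-i}}U_i(a,t_{-i})\,[Y(a,t_{-i})-Y(a',t_{-i})-1+v_i(a',t_{-i})]\ge0, \tag{2}$$
$$\sum_{t_{-i}}U_i(a,t_{-i})\,v_i(a,t_{-i})\ge0. \tag{3}$$
With $a'=a$, inequality (2) becomes
$$\sum_{t_{-i}}U_i(a,t_{-i})\,[1-v_i(a,t_{-i})]\le0. \tag{4}$$
These inequalities are linear in the stakes, so they can be evaluated event by event. By (3) and (4), partisans vote for their own party at every profile of positive probability.

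For a ladder, put $B_k(h)=\mathbb E[(\omega+b_k)\mathbf 1\{\kappa=h\}]$. Then
$$\sum_{h\ge k}B_k(h)=0,\qquad B_k(h)<0\quad\text{for } h<k. \tag{5}$$
The equality is Definition 1. It implies $B_1(0)=\mu+b_1<0$ and, for $1\le h<K$,
$$B_h(h)=-(b_h-b_{h+1})\Pr(\kappa>h)<0 .$$
The inequality in (5) follows because $B_k(h)$ is nonincreasing in $k$. In particular, every height has positive probability.

**Proof of Lemma 1.** Generate the state from a uniform variable $\xi\in[0,1]$, in such a way that $\omega$ is nonincreasing in $\xi$. The function $\phi(q)=\mathbb E[\omega\mid\xi\le q]$ is continuous. It equals $1$ up to $q=\Pr(\omega=1)$ and then decreases strictly to $\mu$. As $\mu<-b_k<1$, there is a unique $q_k$ with $\phi(q_k)=-b_k$, and $1>q_1>\dots>q_K>0$. Setting $\kappa=|\{k:\xi\le q_k\}|$ gives a ladder with $V^*=Y_0+\sum_kq_k$.

Now suppose that, in some equilibrium, skeptic $k$ votes for $L$ with probability $q>0$. Summing (3) over her ads shows that the mean of $\omega$ on this event is at least $-b_k$. On any event of probability $q$ the mean is at most $\phi(q)$. Hence $q\le q_k$. Since $R$-partisans never vote for $L$, we have $\mathbb E[Y]\le V^*$. ∎

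**Proof of Lemma 2.** Skeptic $K$ reports her ad to everyone, and votes for $L$ if and only if it is $\mathsf y$. Any other skeptic votes for $L$ if and only if both her own ad and the report are $\mathsf y$. A supporter $j$ votes for $L$ after $\mathsf y$, and after $\mathsf n$ follows the sign of $\mathbb E[\omega+b_j\mid\kappa<K]$. Partisans vote for their party.

These votes are optimal. Every independent $j$ has $\mathbb E[\omega+b_j\mid\kappa=K]=b_j-b_K\ge0$. A skeptic $k<K$ who sees $\mathsf y$ and hears $\mathsf n$ has total stake $-B_k(K)<0$. A skeptic who sees $\mathsf n$ has negative stakes by (5).

The reports are also optimal. With ad $\mathsf y$, skeptic $K$ knows the profile and has zero stake there. With ad $\mathsf n$, her stake is negative at every profile she considers possible, and a false report can only add votes for $L$. ∎

**Proof of Theorem 1.** Let $w=\eta g\underline p/(3N^2)$, and let $t^h$ be the ladder profile at height $h$. The main part is the ladder campaign with weight $1-\eta$.

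For each pair $(k,j)$ as in Section 4.1, add the events $E_1,\dots,E_4$. The ads $\ell$ and $\mathsf c$ are specific to the pair. Every other independent receives, in all four events, one new ad that is also specific to the pair. Finally, add an event with profile $t^K$, mean $1$ and mass $w/4$. In it, each independent $i$ has a stake $\delta_i\in(0,w)$.

Each event has mass at least $w/4$, and the four events of a pair have total mass at most $6w/g$. There are at most $N(N-1)/2$ pairs, and $g\le1$. The total mass is thus at most $3N^2w/g=\eta\underline p$. This proves (i).

Fix an equilibrium of a pairwise protocol. A sender can change her message to one receiver $r$ and leave everything else as it was. This affects only $r$'s vote. Hence, for $r\ne i$, inequality (1) holds with $v_r$ in place of $Y$.

Let $\Delta_{kr}$ be the total variation distance between the distributions of $k$'s message to $r$ under the ads $\mathsf y$ and $\mathsf n$. It is zero if there is no link. Senders randomize independently, so switching $k$'s ad between $\mathsf y$ and $\mathsf n$ changes $v_r$ by at most $\Delta_{kr}$ at any profile.

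*Step 1: the rare events.* All stakes of a skeptic with ad $\mathsf n$ are negative. By (3), she votes for $R$ at every profile of positive probability. By (4), a convinced voter votes for $L$ in $E_3$ and $E_4$.

For a pair $(k,j)$ and any voter $r$, define
$$G_r(k,j)=[v_r(E_1)-v_r(E_2)]-[v_r(E_3)-v_r(E_4)] .$$
If $r\ne j$, the listener can send $r$ the convinced voter's message, so $G_r(k,j)\ge0$. If $r=j$, the second bracket is zero. The first is at least $\Delta_{kj}$, because the listener can vote for $L$ exactly when $k$'s message is more likely under $\mathsf y$ than under $\mathsf n$. Thus
$$G_r(k,j)\ge0\ \text{ for all } r,\qquad G_j(k,j)\ge\Delta_{kj}. \tag{6}$$

*Step 2: $\Delta_{kr}=0$ for every skeptic $k$ and independent $r$ with $b_r>b_k$.* Fix $r$, and suppose that $k$ is the largest index for which the claim fails. The profiles $t^h$ with $h\ge k$ differ only in the ads of skeptics $l>k$, and these have $\Delta_{lr}=0$. So the fall in $v_r$ when $k$'s ad is switched to $\mathsf n$ is the same number $e$ at all these profiles, and $|e|\le\Delta_{kr}$.

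Apply (1) to $k$'s message to $r$, with $a=\mathsf y$ and $a'=\mathsf n$. By (5) and (6),
$$0\le(1-\eta)\,e\sum_{h\ge k}B_k(h)+\delta_ke-w\sum_jG_r(k,j)\le(\delta_k-w)\Delta_{kr}<0,$$
a contradiction.

*Step 3: the votes.* By Step 2, an independent $r$ votes for $L$ with the same probability $v$ at all ladder profiles where she sees $\mathsf y$. If $r$ is a supporter, (4) reads
$$[(1-\eta)(\mu+b_r)+\delta_r](1-v)\le0 .$$
If $r$ is a skeptic, then $v_r(E_2)=v_r(E_4)=0$ for each pair $(r,j)$. Using (5), inequality (4) reads
$$\delta_r(1-v)+w\sum_jG_r(r,j)\le0 .$$
In both cases $v=1$. Together with Step 1, this proves (ii). ∎

The proof of Theorem 2 needs a distribution for the supporters' labels. Call $s\in\{0,\dots,M\}^S$ *interior* if every $s_j<M$. Let $\mathbf M=(M,\dots,M)$, and let $\mathbf e_j$ be the $j$th unit vector.

**Lemma 3.** *Let $S\neq\emptyset$ and $\gamma>0$. There are an integer $M$, a constant $C>0$, a distribution $\nu$ with full support on the interior points, and a distribution $\pi$ on $\{0,\dots,M\}^S$, such that:*

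*(i) $\pi$ is positive at $\mathbf M$ and at every interior point, and the interior points have total probability at least $1-\gamma$;*

*(ii) for every real function $f$,*
$$\sum_s\pi(s)\sum_{j:\,s_j<M}[f(s+\mathbf e_j)-f(s)]=C\Big(f(\mathbf M)-\sum_s\nu(s)f(s)\Big).$$

**Proof of Lemma 3.** Let $\nu$ put weight $1-1/M$ on the origin, and weight $1/M$ on the uniform distribution over interior points. Start a continuous-time chain from $\nu$. Each coordinate independently rises by one at rate $1$ until it reaches $M$.

For $s\ne\mathbf M$, let $\psi(s)$ be the expected time spent at $s$, and set $\psi(\mathbf M)=1$. If $s_j<M$, the expected number of jumps from $s$ to $s+\mathbf e_j$ is $\psi(s)$. Summing the increments of $f$ along the path gives (ii), with $\pi=C\psi$ and $1/C=\sum_s\psi(s)$. Also $\psi(s)>0$ at interior points, since $\nu(s)>0$.

Let $H_j$ be the time at which coordinate $j$ reaches $M$. The time spent at non-interior points before absorption is $\max_jH_j-\min_jH_j$. From the origin, each $H_j$ has mean and variance $M$, so this time has expectation at most $\sum_j\mathbb E|H_j-M|\le|S|\sqrt M$. From any starting point its expectation is at most $|S|M$. Since $\sum_s\psi(s)\ge(1-1/M)M+1=M$, the non-interior points have probability at most
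$$\frac{|S|\sqrt M+|S|+1}{M}.$$
This is below $\gamma$ for large $M$. ∎

**Proof of Theorem 2.** Take $\eta<1$ and $\gamma=\eta/3$, and fix $M,\nu,\pi$ from Lemma 3. If $S$ is empty, $s$ is the empty profile and counts as interior.

*Notation.* The set $A_j$ of *regular* ads is $\{0,\dots,M\}$ for a supporter and $\{\mathsf y,\mathsf d,\mathsf n\}$ for a skeptic. Let $t(s,h)$ be the profile in which supporters hold $s$, skeptics $1,\dots,h$ hold $\mathsf y$, and the other skeptics hold $\mathsf n$.

For skeptic $k$, let
$$F_k=S\cup\{1,\dots,k-1\},\qquad Z_k=\prod_{j\in F_k}A_j,$$
and fix a point $z^k\in Z_k$. If $F_k$ is empty, $Z_k$ is a singleton. Write $[z;a]_k$ for the profile in which the voters in $F_k$ hold $z$, skeptic $k$ holds $a$, and all later skeptics hold $\mathsf n$. Choose $x_k\in(-b_k,-b_{k+1})$, with the convention $b_{K+1}=-1$.

*The main part* has weight $1-\gamma$. Draw $(\theta,\kappa)$ from the ladder and, independently, $s$ from $\pi$. Send $t(s,\kappa)$ if $s$ is interior, and $t(s,0)$ otherwise.

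*The rare events* are arranged in stages $\tau=1,\dots,2K$. Stages $2k-1$ and $2k$ belong to skeptic $k$. Each concerns a pair of her ads:
$$(a,a')=(\mathsf d,\mathsf n)\ \text{ at stage } 2k-1,\qquad (a,a')=(\mathsf y,\mathsf d)\ \text{ at stage } 2k .$$
The weights are $w_1=\varepsilon$ and $w_{\tau+1}=w_\tau^3$, for a small $\varepsilon>0$. Consider stage $\tau$, and write $w=w_\tau$.

For each $j\in F_k$ and each regular profile $z_{-j}$ of $F_k\setminus\{j\}$, create a new listener ad $\ell=\ell(\tau,j,z_{-j})$ for voter $j$. Add:

- (R1) an event at $[(\ell,z_{-j});a]_k$ with mean $-(b_j+b_k)/2$, in which $j$ has stake $w$ and hence $k$ has stake $-w$;
- (R2) an event at $[(\ell,z_{-j});a']_k$ with mean $-1$, in which $j$ has stake $-w$;
- (R3) for each $u\in A_j$, an event at $[(u,z_{-j});a]_k$ with mean $x_k$, in which $k$ has stake $w/|A_j|$.

In addition, add:

- (R4) one event at $[z^k;a]_k$ with mean $x_k$, in which $k$ has stake $w^2$;
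- (R5) for each $z\in Z_k$, an event at $[z;a']_k$ with mean $-1$ and mass $w$.

Below, the constants in $O(\cdot)$ may depend on the primitives, the ladder and $\eta$. They do not depend on $\varepsilon$, the protocol or the equilibrium. The stages after $\tau$ have total mass $O(w_\tau^3)$. All rare events together have mass $O(\varepsilon)$, which is at most $\gamma\underline p$ for small $\varepsilon$. The campaign is thus well defined. Fix any protocol and any equilibrium.

*Step 1: skeptics who see $\mathsf n$.* Skeptic $k$ holds $\mathsf n$ in four places.

- In the main part, her stake is $(1-\gamma)\pi(s)B_k(h)$ with $h<k$ if $s$ is interior, and $(1-\gamma)\pi(s)(\mu+b_k)$ otherwise. These stakes are negative whenever $\pi(s)>0$.
- In the stages of a skeptic $l<k$, every mean is below $-b_{l+1}\le-b_k$, so her stakes are negative.
- In (R2) and (R5) of stage $2k-1$, the mean is $-1$. Each of her stakes is a fixed negative multiple of $w_{2k-1}$.
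- In later stages, her stakes have total absolute value $O(w_{2k-1}^3)$.

By (3), the sum of $|\text{stake}|\cdot v_k$ over the first three places is $O(w_{2k-1}^3)$. Therefore
$$v_k=O(w_{2k-1}^2)\quad\text{at the profiles of (R2) and (R5) of stage } 2k-1, \tag{7}$$
$$v_k(t(s,h))=O(\varepsilon)\quad\text{for interior } s \text{ and } h<k. \tag{8}$$

*Step 2: additivity.* For a stage $\tau$ of skeptic $k$, define her influence by
$$D_\tau(z)=Y([z;a]_k)-Y([z;a']_k),$$
where $z$ may contain a listener ad. Let $\chi_\tau=1$ for odd $\tau$ and $\chi_\tau=0$ for even $\tau$. I claim that
$$D_\tau(z)=D_\tau(z^k)+O(w_\tau)\ \text{ for all } z\in Z_k,\qquad D_\tau(z^k)\ge\chi_\tau-O(w_\tau). \tag{9}$$
The proof is by downward induction on $\tau$. Assume (9) for all later stages, if there are any, and write $w=w_\tau$.

A listener ad occurs only in its events (R1) and (R2), with stakes $w$ and $-w$. So (1) gives
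$$D_\tau(\ell,z_{-j})\ge D_\tau(u,z_{-j})\qquad\text{for every } u\in A_j .$$
Consequently
$$\Gamma=\sum_{j\in F_k}\ \sum_{z_{-j}}\ \frac1{|A_j|}\sum_{u\in A_j}\big[D_\tau(\ell,z_{-j})-D_\tau(u,z_{-j})\big]$$
is a sum of nonnegative terms. Changing coordinate $j$ of a regular profile to another regular ad thus changes $D_\tau$ by at most $|A_j|\Gamma$. Changing one coordinate at a time, we obtain
$$D_\tau(z)=D_\tau(z^k)+O(\Gamma)\qquad\text{for all } z\in Z_k. \tag{10}$$

Within stage $\tau$, skeptic $k$ holds $a$ in (R1), (R3) and (R4). Her stakes in these events sum to $w^2$. The sum of these stakes, each multiplied by the corresponding influence, is $-w\Gamma+w^2D_\tau(z^k)$. I now show that
$$-w\Gamma+w^2\big(D_\tau(z^k)-\chi_\tau\big)\ge-O(w^3). \tag{11}$$

Suppose that $\tau=2k-1$. Skeptic $k$ holds $\mathsf d$ only at this stage and at later ones. Apply (2) with $(a,a')=(\mathsf d,\mathsf n)$. Later stages contribute $O(w^3)$. Replacing $\mathsf d$ by $\mathsf n$ turns the profiles of (R1), (R3) and (R4) into profiles of (R2) or (R5). By (7), the terms containing $v_k$ therefore contribute $O(w)\cdot O(w^2)$. The remaining terms are the left side of (11).

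Suppose that $\tau=2k$. Skeptic $k$ holds $\mathsf y$ only at this stage, at later ones, and in the main part. Apply (1) with $(a,a')=(\mathsf y,\mathsf d)$. Later stages again contribute $O(w^3)$. The main part contributes
$$(1-\gamma)\sum_{s\text{ interior}}\pi(s)\sum_{h\ge k}B_k(h)\,\big[Y(t(s,h))-Y(t'(s,h))\big], \tag{12}$$
where $t'(s,h)$ is $t(s,h)$ with $k$'s ad replaced by $\mathsf d$. For $h>k$ and every $z\in Z_h$, the induction hypothesis gives
$$Y([z;\mathsf y]_h)-Y([z;\mathsf n]_h)=D_{2h}(z^h)+D_{2h-1}(z^h)+O(w^3).$$
Both $Y(t(s,h))-Y(t(s,h-1))$ and $Y(t'(s,h))-Y(t'(s,h-1))$ have the form of the left side, so they differ by $O(w^3)$. Hence, up to $O(w^3)$, the bracket in (12) does not depend on $h\ge k$. By (5), the expression (12) is $O(w^3)$. This proves (11) in the second case.

Since $|D_\tau|\le N$, inequality (11) gives $\Gamma=O(w)$, and (10) yields the first part of (9). Since $\Gamma\ge0$, inequality (11) also yields the second part. The induction is complete.

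Put $I_k=D_{2k}(z^k)+D_{2k-1}(z^k)$ and $f(s)=Y(t(s,0))$. By (9), for all $s\in\{0,\dots,M\}^S$ and all $h$,
$$Y(t(s,h))=f(s)+I_1+\dots+I_h+O(\varepsilon),\qquad I_k\ge1-O(\varepsilon). \tag{13}$$

*Step 3: supporters.* I show that
$$f(s)\ge Y_0-O(\varepsilon)\qquad\text{for every interior } s. \tag{14}$$
If $S$ is empty, this holds because $L$-partisans vote for $L$. So let $S\ne\emptyset$.

Apply (1) to a supporter $j$ with label $u<M$ who imitates label $u+1$. By (13), at any profile of the main part with labels $s$, this deviation changes the vote count by $f(s+\mathbf e_j)-f(s)+O(\varepsilon)$. Her stakes at the main-part profiles with labels $s$ add up to $(1-\gamma)\pi(s)(\mu+b_j)$, and $\mu+b_j>0$. Rare events contribute $O(\varepsilon)$. Therefore
$$\sum_{s:\,s_j=u}\pi(s)\,[f(s+\mathbf e_j)-f(s)]\le O(\varepsilon).$$
Sum over $j\in S$ and $u<M$. Lemma 3(ii) gives
$$\sum_s\nu(s)f(s)\ge f(\mathbf M)-O(\varepsilon).$$

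In the main part, label $M$ occurs only at profiles $t(s,0)$ with $s$ non-interior. Its holder $j$ has stake $(1-\gamma)\pi(s)(\mu+b_j)\ge0$ there, and this is strictly positive at $s=\mathbf M$. Inequality (4) then gives $v_j(t(\mathbf M,0))\ge1-O(\varepsilon)$ for each supporter. So $f(\mathbf M)\ge Y_0-O(\varepsilon)$, and the $\nu$-average of $f$ is at least $Y_0-O(\varepsilon)$.

On the other hand, (8) and the votes of the $R$-partisans give $f(s)\le Y_0+O(\varepsilon)$ at each interior $s$. Since $\nu$ is a fixed distribution with full support on the interior points, (14) follows.

*Step 4: the outcome.* Let $s$ be interior. By (13) and (14),
$$Y(t(s,h))\ge Y_0+h-O(\varepsilon).$$
At this profile the $R$-partisans vote for $R$. By (8), each skeptic $k>h$ does so with probability $1-O(\varepsilon)$. Exactly $Y_0+h$ voters remain, so each of them votes for $L$ with probability $1-O(\varepsilon)$. The votes at $t(s,h)$ are thus those of the ladder outcome with probability $1-O(\varepsilon)$.

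The main part is used with an interior $s$ with probability at least $1-2\gamma$. Conditional on this event, $(\theta,\kappa)$ has the ladder's distribution. The equilibrium outcome is therefore within $2\gamma+O(\varepsilon)$ of the ladder outcome. For small $\varepsilon$ this is below $\eta$, uniformly over protocols and equilibria. ∎

**Proof of Theorem 3.** By Lemma 1, both quantities are at most $V^*$. Apply Theorem 2 to the optimal ladder. The resulting campaign does not depend on the protocol, and it gives $\mathbb E[Y]\ge V^*-N\eta$ in every equilibrium. Equilibria exist because the game is finite. Let $\eta\to0$. ∎
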